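\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A learning rate threshold for specialization in wide ReLU soft committee machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the macroscopic on-line dynamics of $K$ ReLU student units learning $M$ orthonormal teacher units from Gaussian inputs, including the term quadratic in the learning rate $\eta$. For every $K=M$ we find the critical rate $\eta_c(K)\sim 4/K$ at which perfect learning loses local stability. Wide networks can fail at smaller rates. For $\eta=\gamma/K$ with $8/(\pi-1)<\gamma<4$ and large $K=M$, the unspecialized plateau is also an attractor. Random students of unit length reach it and stay for a time exponential in the input dimension. For permutation-symmetric initial conditions, the constant $8/(\pi-1)$ is sharp: below it, unit-length students with any positive overlap learn perfectly, while above it, students of any length with small overlap keep an error of order $K$ forever. We also determine the stability threshold of the plateau for wide networks with any fixed ratio $M/K$.
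\end{abstract}

\section{Introduction}
For large input dimension $N$, on-line gradient descent in a Soft Committee Machine (SCM) is described by ordinary differential equations (ODE) for a set of order parameters \cite{BS,SS,Goldt}. Straat and Biehl \cite{SB} formulated these equations for Rectified Linear Units (ReLU). They obtained the critical learning rate $\eta_c=2$ of a single unit. For larger networks they dropped the $\eta^2$ term and observed a repulsive plateau, from which the student units escape and specialize. Here we restore that term and determine how far these two findings extend.

The closest earlier work concerns sigmoidal units, for which the $\eta^2$ term is explicit. Fixed points at finite $\eta$, including suboptimal attractors, were explored in \cite{BS,SS,BRW}. West and Saad \cite{WS} analyzed the symmetric and convergence phases at finite $\eta$ and arbitrary width, and found attractive symmetric phases in networks with biases \cite{WSb}. That the $\eta^2$ term can change the stability of fixed points is shown rigorously for other models in \cite{BGJ}. For ReLU, this term involves four-dimensional Gaussian integrals, which are treated numerically in, e.g., \cite{MIO}. Recent analyses of ReLU fixed points \cite{HLS} and of extensive-width networks \cite{ZBG} take vanishing learning rates; the latter also uses quadratic terms to estimate the admissible rate. In high-temperature equilibrium, ReLU specialization was found to be continuous, without the metastable unspecialized state of sigmoidal networks \cite{OSB}.

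We give the critical rate of perfect learning for every matching width (Theorem~\ref{th:crit}). For wide networks, we decide the stability of the plateau against all perturbations of the order parameters (Theorem~\ref{th:plateau}). For wide matching networks and symmetric initial conditions, we show that the same threshold separates perfect learning from permanent failure (Theorem~\ref{th:sharp}). To our knowledge, these thresholds and the resulting bistability have not been established for ReLU networks before.

\section{Macroscopic ReLU dynamics at finite learning rate}
Let $\bm\xi\sim\mathcal N(0,I_N)$ and $g(x)=x\theta(x)$, where $\theta$ is the unit step function. The teacher has orthonormal weights $\bm B_1,\dots,\bm B_M$ and the student has weights $\bm J_1,\dots,\bm J_K$. Put
\[
x_i=\bm J_i\cdot\bm\xi,\quad y_n=\bm B_n\cdot\bm\xi,\quad \sigma=\sum_i g(x_i),\quad \tau=\sum_n g(y_n),\quad \Delta=\sigma-\tau ,
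\]
and let $\Theta$ be the vector with entries $\theta_i=\theta(x_i)$. At step $\mu$, a fresh input produces the update $\bm J_i\leftarrow \bm J_i-(\eta/N)\Delta\theta_i\bm\xi$. The order parameters are $R_{in}=\bm J_i\cdot\bm B_n$ and $Q_{ij}=\bm J_i\cdot\bm J_j$, and the generalization error is $\epsilon_g=\av{\Delta^2}/2$. With a prime denoting the derivative in $\alpha=\mu/N$, the full system of \cite{SB} is
\begin{equation}\label{eq:ode}
R'=-\eta\av{\Delta\,\Theta y^T},\qquad
Q'=-\eta\av{\Delta(\Theta x^T+x\Theta^T)}+\eta^2\Sigma,\qquad
\Sigma=\av{\Delta^2\,\Theta\Theta^T}.
\end{equation}
Admissible states have $C=Q-RR^T\succeq0$, and the vector field is analytic where $C\succ0$.

Let $a,b$ run over all $K+M$ units. Write $z_a$ for the pre-activations normalized to unit variance, and $c_{ab}=\av{z_az_b}$. Put $w_i=\ell_i=\sqrt{Q_{ii}}$ for student units and $w_a=-1$ for teacher units. Then $\Delta=\sum_a w_ag(z_a)$ and $\av\Delta=mD$, where $m=1/\sqrt{2\pi}$ and $D=\sum_aw_a$. The three-variable average of \cite[Eq.~(6)]{SB} turns \eqref{eq:ode} into
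\begin{equation}\label{eq:RC}
R'=\eta(G-HR),\qquad C'=-\eta(HC+CH)+\eta^2\Sigma,\qquad H=A+\diag(d_i),
\end{equation}
where
\[
A_{ij}=\av{\theta_i\theta_j}=\frac14+\frac{\arcsin c_{ij}}{2\pi},\quad
G_{in}=\frac14+\frac{\arcsin(R_{in}/\ell_i)}{2\pi},\quad
d_i=\frac1{2\pi\ell_i}\sum_{a\ne i}w_a\sqrt{1-c_{ia}^2}.
\]
The same average gives
\begin{equation}\label{eq:err}
\av{\Delta^2}=\frac{D^2}{2\pi}+\frac14\Big|\sum_i\bm J_i-\sum_n\bm B_n\Big|^2+\sum_{a,b}w_aw_b\,k(c_{ab}),\qquad
k(c)=\int_0^c\frac{\arcsin t}{2\pi}\,dt .
\end{equation}
We write $k_1=k(1)=(\pi-2)/(4\pi)$ and $\E=\av{\Delta^2}/K$.

The following estimate takes the place of a closed form for $\Sigma$. We allow complex parameters so that Cauchy's inequality also controls derivatives of the remainder.

\begin{lemma}\label{le:dec}
The functions $\Sigma_{ij}$ and $\av{\Delta^2}$ of $(w_a,c_{ab})$ extend holomorphically to $|c_{ab}|<1/4$, $a\ne b$. If $|c_{ab}|\le1/5$ for $a\neq b$, and $|w_a|\le L$ and $\sum_b|c_{ab}|\le L$ for all $a$, then
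\[
\Sigma_{ij}=\av{\Delta^2}A_{ij}+O(1+|D|),
\]
with a constant depending only on $L$.
\end{lemma}

\begin{proof}
After expanding $\Delta^2$, each average involves at most four distinct variables. Their correlation matrix is within $3/4$ of the identity in operator norm, so its inverse has uniformly positive definite real part. The Gaussian integrals are therefore holomorphic, with bounded derivatives for $|c_{ab}|\le1/5$. With $\psi_a=g(z_a)-m$,
\[
\Sigma_{ij}-\av{\Delta^2}A_{ij}=2mD\sum_aw_a\Cov(\theta_i\theta_j,\psi_a)+\sum_{a,b}w_aw_b\Cov(\theta_i\theta_j,\psi_a\psi_b).
\]
Put $t_a=|c_{ia}|+|c_{ja}|$. The first covariance vanishes at $t_a=0$, so it is $O(t_a)$.

For distinct $a,b\notin\{i,j\}$, regard the second covariance as a function $\varphi(X,Y,Z)$ of $X=(c_{ia},c_{ja})$, $Y=(c_{ib},c_{jb})$ and $Z=c_{ab}$. By independence and $\av{\psi_a}=0$, it vanishes whenever two of the three arguments vanish. Thus $\varphi(X,Y,0)$ and $\varphi(X,Y,Z)-\varphi(X,Y,0)$ are mixed second differences, and
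\[
\varphi=O\big(t_at_b+(t_a+t_b)|c_{ab}|\big).
\]
This bound also holds when indices coincide: the covariance is $O(t_a)$ if $a=b$, and it is $O(t_b)$ if $a\in\{i,j\}$, in which case $t_a\ge1$. Summing with $\sum_at_a\le2L$ completes the proof.
\end{proof}

Let $\Pi=\one\one^T/K$ be the projection onto constant vectors in $\mathbb R^K$. We call a state \emph{symmetric} if
\[
C=p(I-\Pi)+e\Pi,\qquad R_{in}=v(\delta_{in}-1/K)+r/K,\qquad p,e>0,\quad v\ge0,
\]
where $v=0$ is required unless $K=M$. All students then have the same length $\ell$. Define
\[
\nu=\frac MK,\qquad s^2=p+v^2,\qquad V=e+\nu r^2,\qquad q=\frac D{\sqrt K},\qquad u=\frac{v^2}{s^2}.
\]
Then $Q=s^2(I-\Pi)+V\Pi$ and $\ell^2=s^2+(V-s^2)/K$. The variables $(r,q,e,u)$ determine the state, and $u\in[0,1)$ measures specialization.

The eigenvalues of $H$ on $\one^\perp$ and on $\one$ are $h=\frac12-A_{12}+d_1$ and $\bar h=h+KA_{12}$. Both are at most $K$. With $\phi=K^{-1}\sum_i\theta_i$, the corresponding eigenvalues of $\Sigma$ are
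\begin{equation}\label{eq:sig}
\Sigma_\perp=\frac K{K-1}\av{\Delta^2\phi(1-\phi)},\qquad \Sigma_\parallel=K\av{\Delta^2\phi^2}.
\end{equation}
By permutation symmetry, \eqref{eq:RC} reduces to
\begin{equation}\label{eq:sym}
\begin{aligned}
v'&=\eta(G_{11}-G_{12}-hv),& p'&=-2\eta hp+\eta^2\Sigma_\perp,\\
r'&=\eta\Big(\sum_iG_{i1}-\bar hr\Big),& e'&=-2\eta\bar he+\eta^2\Sigma_\parallel .
\end{aligned}
\end{equation}
Hence $p$ and $e$ stay positive, and so does $v$ if it starts positive. Solutions exist for all $\alpha\geq0$, because the vector field \eqref{eq:ode} is $O(1+\tr Q)$ at fixed $K,M,\eta$. For $v>0$, the quantity $h$ cancels from the equation for $u$:
\begin{equation}\label{eq:u}
u'=\eta u\Big[2(1-u)\Gamma-\frac{\eta\Sigma_\perp}{s^2}\Big],\qquad \Gamma=\frac{G_{11}-G_{12}}v .
\end{equation}

Let $\mathcal B_L$ be the set of symmetric states with $|r|,|q|,e\le L$. Put $\E_0(u)=k_1\nu(1+\nu)-2k(\sqrt u)$.

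\begin{lemma}\label{le:red}
Fix $\nu,\gamma,L>0$ and let $\eta=\gamma/K$. Uniformly on $\mathcal B_L$, as $K\to\infty$,
\begin{gather}
\E=\frac{q^2}{2\pi}+\frac{\nu(r-1)^2+e}4+\E_0(u)+o(1),\qquad \eta\Sigma_\perp=\frac{\gamma\E}4+o(1),\label{eq:E}\\
r'=\frac\gamma4(1-r)+o(1),\qquad q'=-\frac\gamma{2\pi}q+o(1),\qquad e'=-\frac\gamma2e+\frac{\gamma^2}4\E+o(1),\label{eq:fast}\\
D'=-\frac{\gamma}{2\pi}D+O(\sqrt\E).\label{eq:D}
\end{gather}
On $u=0$, the convergence in \eqref{eq:fast} includes first derivatives in $(r,q,e)$.
\end{lemma}

\begin{proof}
We have $\ell=\nu+q/\sqrt K$ and $s=\ell+O(1/K)$. All correlations between different units are $O(1/K)$, except that $R_{ii}/\ell=\sqrt u+O(1/K)$. The formula for $\E$ follows from \eqref{eq:err}. Also, $\bar h=K/4+O(\sqrt K)$ and $\sum_iG_{i1}=K/4+O(1)$.

Since $\|Q\|=O(1)$, both $\sigma$ and $\tau$ are $O(\sqrt K)$-Lipschitz in $\bm\xi$. Gaussian concentration gives $\Var\sigma=O(K)$ and $\av{\Delta^4}=O(K^2)$. Moreover, $\Var\phi=K^{-2}\sum_{i,j}(A_{ij}-\frac14)=O(1/K)$. By Cauchy--Schwarz, replacing $\phi$ by $1/2$ changes the averages in \eqref{eq:sig} by $O(\sqrt K)$. This proves the formulas for $\Sigma_\perp$, $r'$ and $e'$.

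The trace of \eqref{eq:ode} gives $2\ell D'=-2\eta\av{\Delta\sigma}+\eta^2K\av{\Delta^2\phi}$, and $\av{\Delta\sigma}=m^2DK\ell+O(K\sqrt\E)$. This proves \eqref{eq:D} and the formula for $q'$.

For $u=0$, Lemma~\ref{le:dec} and \eqref{eq:RC} show that $r'$, $e'$ and $q'=\sqrt K\,Q_{11}'/(2\ell)$ are holomorphic and uniformly bounded, for large $K$, on each bounded set of complex $(r,q,e)$. By Vitali's theorem their derivatives converge too.
\end{proof}

\section{Learning scenarios}
We first consider the neighborhood of perfect learning, then the plateau, and finally the trajectories between them. The letter $c$ without indices denotes positive constants that may change from line to line.

\subsection{Stability of perfect learning}
\begin{theorem}\label{th:crit}
Let $K=M\ge2$. The state $R=Q=I$ of \eqref{eq:ode} is locally exponentially stable for $0<\eta<\eta_c(K)$ and unstable for $\eta>\eta_c(K)$, where
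\[
\eta_c(K)=\frac{8}{K+2+\sqrt{K^2+4(K-1)/(K+1)}} .
\]
\end{theorem}

At $K=1$ the formula returns the value $2$ of \cite{SB}. It gives $\eta_c(2)=3-\sqrt3$ and $K\eta_c(K)\to4$. The proof adapts the mean-square analysis of least-mean-squares algorithms, see e.g.\ \cite{DB}.

\begin{proof}
Put $X=R-I$ and $U=\sum_i|\bm J_i-\bm B_i|^2=|X|^2+\tr C$, where $|X|$ is the Frobenius norm. The vector $\zeta=x-Ry\sim\mathcal N(0,C)$ is independent of $y$, and
$C'=-\eta\av{\Delta(\Theta\zeta^T+\zeta\Theta^T)}+\eta^2\Sigma$.

Let $\Theta_0=(\theta(y_i))_i$, a vector of independent fair bits. Outside an event of probability $O(\sqrt U)$ we have $\Theta=\Theta_0$ and $\Delta=\Theta_0^T(Xy+\zeta)$. Since always $|\Delta|\le\sum_i|x_i-y_i|$, Cauchy--Schwarz gives, as $U\to0$,
\begin{align*}
(|X|^2)'&=-2\eta\av{(\Theta_0^TXy)^2}+o(U)\le-c|X|^2+o(U),\\
C'&=-\eta(A_0C+CA_0)+\eta^2\mathcal TC+O(|X|^2)+o(U).
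\end{align*}
Here $A_0=(I+\one\one^T)/4$ and $\mathcal TC=\av{\Theta_0\Theta_0^T(\Theta_0^TC\Theta_0)}$. The quadratic form in $X$ is positive definite, as one sees on the orthants where exactly one $y_i$ is positive.

Take $W=I+t\one\one^T$. Computing binomial moments, the equation $A_0W+WA_0=\eta\mathcal TW$ becomes
\[
\eta\,[2K+t(K^2+K-2)]=8,\qquad \eta\,[2(K+2)+t(K^2+5K+2)]=8[1+(K+1)t].
\]
Eliminating $t$ gives
\[
(K^2+K+2)\eta^2-4(K+1)(K+2)\eta+16(K+1)=0,
\]
whose smaller root is $\eta_c$. Since $\eta_c<4/K$, the corresponding $t$ is positive. Thus $W\succ0$ and $\mathcal TW\succ0$. As $\mathcal T$ is self-adjoint for the trace inner product,
\[
(\tr WC)'=\eta(\eta-\eta_c)\tr(C\,\mathcal TW)+O(|X|^2)+o(U).
\]
Choose $L$ large. If $\eta<\eta_c$, the function $\tr WC+L|X|^2$ is comparable to $U$ and has derivative at most $-cU$ for small $U$. If $\eta>\eta_c$, the function $\tr WC-L|X|^2$ has derivative at least $cU$ for small $U$. From $X=0$ and any small $C\succ0$, it grows exponentially until the solution leaves a fixed neighborhood.
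\end{proof}

\subsection{Attractive plateaus}
We now start from uncorrelated students of length $\nu$, so that student and teacher have equal mean output. For $K=M$ these are unit-length students.

\begin{theorem}\label{th:plateau}
Fix the ratio $\nu=M/K$ and $\gamma\in(0,8)$, and let $\eta=\gamma/K$. For all sufficiently large $K$, the solution of \eqref{eq:ode} starting at $R=0$, $Q=\nu^2I$ converges to a fixed point at which all $R_{in}$ are equal and
\[
\frac{\epsilon_g}K=\frac{(\pi-2)\nu(1+\nu)}{\pi(8-\gamma)}+o(1).
\]
The Jacobian with respect to all order parameters has $(K-1)(M-1)$ eigenvalues equal to
\begin{equation}\label{eq:lam}
\lambda=\eta\left[\frac{16-\gamma(\pi+(\pi-2)\nu)}{4\pi\nu(8-\gamma)}+o(1)\right],
\end{equation}
and all its remaining eigenvalues have negative real part. Thus, for large $K$, the plateau is repulsive if $\gamma<\gamma_s$ and attractive if $\gamma>\gamma_s$, where
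\[
\gamma_s=\frac{16}{\pi+(\pi-2)\nu}.
\]
\end{theorem}

For $K=M$ we have $\gamma_s=8/(\pi-1)\approx3.74$. By Theorem~\ref{th:crit}, wide networks therefore have both attractors when $\gamma_s<\gamma<4$.

\begin{proof}
The solution is symmetric with $u=0$. The limit of \eqref{eq:fast} is triangular, with decay rates $\gamma/4$, $\gamma/(2\pi)$ and $\gamma(8-\gamma)/16$. All its solutions converge to
\begin{equation}\label{eq:star}
r=1,\qquad q=0,\qquad e=e_*=\frac{4\gamma\E_0}{8-\gamma},\qquad\text{where}\quad \E=\E_*=\frac{8\E_0}{8-\gamma}.
\end{equation}
By the $C^1$ convergence in Lemma~\ref{le:red}, the exact system on $u=0$ has a linearly stable fixed point tending to \eqref{eq:star}, which attracts a neighborhood independent of $K$. The limiting solution from $(r,q,e)=(0,0,\nu^2)$ enters this neighborhood in finite time, and so does the exact one for large $K$.

At the fixed point, $p'=0$ gives $2hp=\eta\Sigma_\perp$. Hence
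\begin{equation}\label{eq:h}
h\to h_*=\frac{\gamma\E_*}{8\nu^2}=\frac{\gamma k_1(1+\nu)}{\nu(8-\gamma)}>0.
\end{equation}
Since $h=k_1+D/(2\pi\ell)+O(1/K)$, it follows that $D=O(1)$.

The Jacobian commutes with permutations of students and of teachers. As in the Hessian analysis of \cite{AF}, we split the perturbations $(\delta R,\delta C)$ into invariant subspaces. The three symmetric directions have just been treated. The three subspaces below have dimensions $K(M-1)$, $K(K-3)/2$ and $3(K-1)$, which completes the count $KM+K(K+1)/2$.

\emph{(i) $\delta R\,\one=0$ and $\delta C=0$.} Here $\delta Q=0$ and $\delta H=0$, so
\[
\delta R'=\eta(\lambda_0I-H)\,\delta R,\qquad \lambda_0=\frac1{2\pi\sqrt{\ell^2-R_{11}^2}}\to\frac1{2\pi\nu}.
\]
This gives $M-1$ eigenvalues $\eta(\lambda_0-\bar h)<0$ and $(K-1)(M-1)$ eigenvalues $\eta(\lambda_0-h)$. By \eqref{eq:h}, the latter equal \eqref{eq:lam}.

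\emph{(ii) $\delta R=0$, and $\delta C$ has zero diagonal and zero row sums.} This is an irreducible representation of the symmetric group, so the Jacobian acts as a scalar. Take
\[
\delta C=t\tilde t^T+\tilde tt^T,\qquad t=(1,-1,0,\dots,0)^T,\quad \tilde t=(0,0,1,-1,0,\dots,0)^T.
\]
The first variations of $d_i$ and $\av{\Delta^2}$ vanish, and $\delta H=\delta A=a_0\,\delta C$ with $a_0\to1/(2\pi\nu^2)$. Lemma~\ref{le:dec} applies on a complex disc of fixed radius in this direction. By Cauchy's inequality, $\eta\,\delta\Sigma_{13}=\gamma\E a_0+O(1/K)$. The eigenvalue divided by $\eta$ is therefore
\[
-2h-2pa_0+\gamma\E a_0+o(1)=-\frac1\pi-\Big(2-\frac4\pi\Big)h_*+o(1)<0.
\]

\emph{(iii) The three remaining copies of the representation $\one^\perp\subset\mathbb R^K$.} On these the Jacobian acts through a $3\times3$ matrix. To compute it, write $R_{in}=r_i/K$ and $e_i=(C\one)_i$. With $t$ as in (ii), set
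\[
r_i=r+X_1t_i,\qquad e_i=e+X_2t_i,\qquad \ell_i=\ell+X_3t_i.
\]
Take the off-diagonal entries of $C$ in the form $C_{ij}=b_i+b_j$, with $b_i=O(1/K)$ determined by the row sums.

For complex $X$ in a small fixed polydisc, all correlations between different units are $O(1/K)$, $D$ is constant, and $\E$ varies by $O(1/K)$. Up to entrywise errors $O(1/K)$, we then have $G_{in}=1/4$ and
\[
H=\tfrac14\one\one^T+\diag(h_i),\quad h_i=k_1+\frac D{2\pi\ell_i},\qquad \eta\Sigma=\frac{\gamma\E}4(I+\one\one^T).
\]
For the $r_1$ equation we need one more order. Using $(Q\one)_1=e_1+\nu rr_1$, $r\to1$ and $\ell\to\nu$,
\[
KG_{11}=\frac K4+\frac{r_1}{2\pi\ell_1}+o(1),\qquad
\sum_jH_{1j}r_j=\frac{Kr}4+h_1r_1+\frac{e_1+\nu r_1-\ell_1^2}{2\pi\nu\ell_1}+o(1).
\]
Substitute these into \eqref{eq:RC} and into $Q_{11}'=-2\eta(HQ-GR^T)_{11}+\eta^2\Sigma_{11}$. Up to terms independent of $X$, and uniformly on the polydisc,
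\begin{align*}
r_1'/\eta&=-h_1r_1-\frac{e_1-\ell_1^2}{2\pi\nu\ell_1}+o(1),\\
e_1'/\eta&=-\tfrac K4e_1+O(1),\\
(\ell_1^2)'/\eta&=-\tfrac12e_1-2h_1\ell_1^2+o(1).
\end{align*}
By Cauchy's inequality, the $3\times3$ matrix is $\eta$ times
\[
\begin{pmatrix}-h_*+o(1)&O(1)&O(1)\\ O(1)&-K/4+O(1)&O(1)\\ o(1)&O(1)&-h_*-k_1+o(1)\end{pmatrix}.
\]
The characteristic polynomial of this matrix, divided by $K/4$, tends to $(z+h_*)(z+h_*+k_1)$. Two eigenvalues thus tend to $-h_*$ and $-h_*-k_1$. By the trace, the third is $-K/4+O(1)$.
\end{proof}

Because stability holds in every direction, the fluctuations at finite $N$ need an exponentially long time to overcome it.

\begin{corollary}\label{co:N}
In Theorem~\ref{th:plateau}, let $\gamma_s<\gamma<8$ and fix a sufficiently large $K$. Run on-line gradient descent from independent $\bm J_i\sim\mathcal N(0,\nu^2I_N/N)$. For each neighborhood of the plateau there are $\alpha_0,c>0$ such that, with probability tending to one as $N\to\infty$, the state $(R,Q)$ lies in that neighborhood at all steps $\alpha_0N\le\mu\le\exp(cN)$.
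\end{corollary}

\begin{proof}
An input has $|\bm\xi|^2>2N$ with probability at most $\exp(-N/8)$, so we may skip all such updates. On bounded sets of states, the increment of $(R,Q)$ then has conditional mean $\mathcal F/N+O(N^{-2})$, where $\mathcal F$ is the vector field \eqref{eq:ode}. Its size is $O(Y/N)$, where $Y=(|x|^2+|y|^2)\one\{|\bm\xi|^2\le2N\}$ is $O(N)$ and has a uniform exponential tail.

Choose a positive definite quadratic form $\Psi$ centered at the plateau, and $\delta>0$, such that $\{\Psi\le2\delta\}$ lies in the given neighborhood and $\nabla\Psi\cdot\mathcal F\le-c\Psi$ on this set. The field $\mathcal F$ is Lipschitz near the ODE trajectory, where $C\succ0$. The inequalities of Doob and Gronwall therefore give $\Psi\le\delta$ at step $\alpha_0N$ with probability tending to one, for a suitable integer $\alpha_0$.

While $\Psi\le2\delta$, and for small fixed $t>0$, the next value $\Psi_+$ satisfies
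\[
\av{\exp(tN(\Psi_+-\Psi))}\le1-ct\Psi+O(t^2+t/N).
\]
For $t$ small enough and $N$ large, this is at most $2$, and at most $1$ if $\Psi\ge\delta$. Stop the process when $\Psi>2\delta$. The expectation of $\exp(tN\Psi)$ then grows by at most $\exp(tN\delta)$ per step. By Markov's inequality, the probability of stopping within $\mu$ further steps is at most $(1+\mu)\exp(-tN\delta)$.
\end{proof}

\subsection{Learning from an initial overlap}
Let $K=M$, so that $\gamma_s=8/(\pi-1)$. As in \cite{SB}, we give each student an overlap with one teacher unit. We take equal student lengths:
\begin{equation}\label{eq:init}
R(0)=R_0I,\qquad Q(0)=Q_0I,\qquad R_0\ge0,\quad Q_0>0,\quad u(0)=R_0^2/Q_0<1 .
\end{equation}
Put $\kappa(u)=\arcsin(\sqrt u)/\sqrt u$. Then $\E_0(u)=\frac1{2\pi}\int_u^1\kappa$ and $\int_0^1\kappa=\pi-2$. For $\gamma<8$, define
\[
F(u)=(1-u)\kappa(u)-\beta\int_u^1\kappa(t)\,dt,\qquad \beta=\frac\gamma{8-\gamma}.
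\]
The Taylor coefficients of $\kappa$ are $\kappa_j=\binom{2j}j4^{-j}/(2j+1)$. For $j\geq1$, the coefficient of $u^j$ in $F$ is therefore
\[
\frac{\kappa_{j-1}}j\Big(\beta-\frac{6j-1}{4j+2}\Big).
\]
If $\gamma<4$, this is negative for $j\ge2$, so $F$ is strictly concave. In that case $F(1)=0$, $F$ is positive just below $1$, and $F(0)=1-\beta(\pi-2)$ has the sign of $\gamma_s-\gamma$.

Consequently, $F>0$ on $(0,1)$ for $\gamma\le\gamma_s$, and we put $u_*=0$. For $\gamma_s<\gamma<4$, $F$ changes from negative to positive at a unique $u_*\in(0,1)$. For $\gamma\ge4$ we put $u_*=1$. If $4\le\gamma<8$, then $F<0$ on $[0,1)$ because $\kappa$ is increasing.

\begin{theorem}\label{th:sharp}
Fix $\gamma>0$ and consider \eqref{eq:ode} with $K=M$, $\eta=\gamma/K$ and initial conditions \eqref{eq:init}.
\begin{enumerate}
\item[(a)] Fix $u_1\in(u_*,1)$; if $\gamma<\gamma_s$, the choice $u_1=0$ is also allowed. For $K\ge K_0(\gamma,u_1)$, every solution with $Q_0=1$ and $u(0)>u_1$ has $\epsilon_g\to0$ exponentially.
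\item[(b)] Fix $0\le u_1<u_2<u_*$. For $K\ge K_0(\gamma,u_1,u_2)$, every solution with $u(0)\le u_1$ and arbitrary $Q_0>0$ satisfies
\[
u(\alpha)<u_2,\qquad \epsilon_g(\alpha)\ge\frac{K-1}{8\pi}(1-u_2^2)\qquad\text{for all }\alpha\ge0 .
\]
\end{enumerate}
\end{theorem}

Both parts use a lower bound on the error. The function $k(c)-c^2/(4\pi)$ has nonnegative Taylor coefficients. By the Schur product theorem, the last term of \eqref{eq:err} is thus at least $(4\pi)^{-1}\tr(Q^2/\ell^2-2RR^T/\ell+I)$. The direction $\one$ contributes a nonnegative amount to this trace, so
\begin{equation}\label{eq:low}
\av{\Delta^2}\ge\frac K4\big[(1-r)^2+e\big]+\frac{K-1}{4\pi}\Big[\Big(1-\frac{s^2}\ell\Big)^2+\frac{2p}\ell\Big]\ge\frac{K-1}{4\pi}(1-u^2).
\end{equation}
For the last step, note that the second bracket is $t^2-2tu+1$ with $t=s^2/\ell$.

We also have $\Gamma=\kappa(u)/(2\pi)+o(1)$ uniformly on $\mathcal B_L$, by the mean value theorem for $u\le1/2$ and by uniform continuity for $u\geq1/2$. Hence \eqref{eq:u} and \eqref{eq:E} give
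\begin{equation}\label{eq:slow}
u'=\eta u\Big[\frac{(1-u)\kappa(u)}\pi-\frac{\gamma\E}4+o(1)\Big]\qquad\text{on }\mathcal B_L .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(a)]
Here $\gamma<4$. We first bring the solution close to the teacher, and then prove contraction there with constants independent of $K$.

Define $e_*(u)$ by \eqref{eq:star} with $\E_0=\E_0(u)$. This function is Lipschitz on $[0,1]$, and $u'=O(1/K)$ on $\mathcal B_L$. Integrating \eqref{eq:fast}, first for $r$ and $q$ and then for $e-e_*(u)$, gives
\[
|r-1|+|q|+|e-e_*(u)|=O(\exp(-c\alpha))+o(1)
\]
as long as the solution remains in $\mathcal B_L$. The constants of the first term depend only on $\gamma$. For a suitable $L$ and large $K$, the solution therefore never leaves $\mathcal B_L$, and \eqref{eq:slow} becomes
\[
u'=\frac{\eta u}\pi\big[F(u)+O(\exp(-c\alpha))+o(1)\big].
\]
The transient term changes $\log u$ by $O(1/K)$ in total. For any small $\delta>0$, $F$ has a positive lower bound on a neighborhood of $[u_1,1-\delta]$ in $[0,1]$. Thus, for large $K$, we have $u\ge1-\delta$ from some time on.

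The Gram matrix of the vectors $\bm J_i-\bm B_i$ has trace $U$ and operator norm
\[
\omega=\max\{(1-v)^2+p,\ (1-r)^2+e\}\ge U/K .
\]
For large $K$ and all sufficiently late times, the estimates above give $\omega=O(\delta)$ and $\E=O(\delta)$. Equation \eqref{eq:D} then gives $D=O(\sqrt\delta)$ eventually. Since $s^2/\ell=v+O(\omega+\sqrt\omega/K)$, the bound \eqref{eq:low} yields, for small $\delta$ and large $K$,
\begin{equation}\label{eq:coer}
\av{\Delta^2}\ge cK\omega .
\end{equation}

Let $Z_i=(\theta(y_i)-\theta_i)y_i\geq0$ and $Z=\sum_iZ_i$. Then $\sum_i\theta_i(x_i-y_i)=\Delta+Z$, and \eqref{eq:ode} gives
\begin{equation}\label{eq:U}
U'=-\eta\av{\Delta^2(2-\gamma\phi)}-2\eta\av{\Delta Z}.
\end{equation}
For the first term, replace $\theta$ in $\phi$ by a Lipschitz majorant whose Gaussian mean is close to $1/2$. The result is $O(K^{-1/2})$-Lipschitz in $\bm\xi$. Since $\gamma/2<1+\gamma/4$, Gaussian concentration shows that $\gamma\phi>1+\gamma/4$ has probability at most $\exp(-cK)$. Also, $|\Delta|\le\sum_i|x_i-y_i|$ gives $\av{\Delta^4}^{1/2}=O(K^2\omega)$. Together with \eqref{eq:coer}, this yields
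\[
\av{\Delta^2(2-\gamma\phi)}\ge(1-\gamma/4-o(1))\av{\Delta^2}.
\]

For the second term, write $\bm J_i=R_{11}\bm B_i+\rho\,\bm n_i$, where $\bm n_i\perp\bm B_i$ is a unit vector and $0<\rho\le\sqrt\omega$. Since $R_{11}\geq1/2$, we have $Z_i\le|y_i|\,\one\{|y_i|\le2\rho|\bm n_i\cdot\bm\xi|\}$. Thus $\av{Z_i}=O(\rho^2)$ and $\av{Z_i^2}=O(\rho^3)$.

Let $P_i$ project onto the span of $\bm B_i$ and $\bm n_i$. From $\rho\,\bm n_i=(\bm J_i-\bm B_i)+(1-R_{11})\bm B_i$ we get $\|\sum_iP_i\|\le1+4\omega/\rho^2$. In each positive degree, the Hermite coefficient tensor $T_i$ of $Z_i$ is fixed by $P_i$ acting on its first index. Cauchy--Schwarz therefore gives $|\sum_iT_i|^2\le\|\sum_iP_i\|\sum_i|T_i|^2$. Summing over degrees,
\[
\Var Z\le\Big\|\sum_iP_i\Big\|\sum_i\Var Z_i=O(K\omega^{3/2}).
\]
Using \eqref{eq:coer} again,
\[
|\av{\Delta Z}|\le m|D|\av Z+\sqrt{\av{\Delta^2}\Var Z}=O(\delta^{1/4})\av{\Delta^2}.
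\]
Choose $\delta$ small and then $K$ large. Equation \eqref{eq:U} gives $U'\le-c\eta U$ at all late times, and $2\epsilon_g\le KU$ finishes the proof.
\end{proof}

Part (b) allows any initial length, so it must cover trajectories outside $\mathcal B_L$, including unbounded ones. There the gradient noise is even stronger.

\begin{lemma}\label{le:out}
For each $\Lambda>0$ there is an $L$ such that, for all large $K=M$, every symmetric state outside $\mathcal B_L$ satisfies $\Sigma_\perp\ge\Lambda Ks^2/\ell$ and $\Sigma_\parallel\ge\Lambda K^2$.
\end{lemma}

\begin{proof}
It suffices to show that $\ell\Sigma_\perp/(Ks^2)$ and $\Sigma_\parallel/K^2$ tend to infinity along any sequence with $K\to\infty$ and $V+|q|\to\infty$. Passing to subsequences, assume that $s$ and $V$ converge in $[0,\infty]$.

Write $x_i=\bar x+s\zeta_i$ and $y_i=\bar y+\tilde y_i$, where bars denote means over units. Both $\zeta$ and $\tilde y$ have law $\mathcal N(0,I-\Pi)$. They are jointly independent of $(\bar x,\bar y)$, whose variances are $V/K$ and $1/K$. We condition on one of the events
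\[
\mathcal A_1=\{0\le\bar x\le s\},\qquad \mathcal A_2=\{\bar x\ge0\}.
\]
Their probabilities are at least $cs/\ell$ and equal to $1/2$, respectively. Neither conditioning increases $\av{\bar x^2}$, and hence neither increases $\av{\bar y^2}$.

Let $f(t)=\av{g(t+z)}$ for a standard normal $z$. Then $f(0)=m$, and $\frac12\le df/dt\le1$ for $t\geq0$. Adding a common independent $\mathcal N(0,1/K)$ variable makes the $\zeta_i$ independent standard normals, and likewise the $\tilde y_i$. Since $g$ is $1$-Lipschitz, it follows that, in conditional $L^2$ norm,
\[
\Delta/\sqrt K=T+O(1+s),\qquad T=\sqrt K\,\big(sf(\bar x/s)-m\big).
\]
By the same coupling and the law of large numbers, with conditional probability tending to one, $\phi\in[0.4,0.9]$ on $\mathcal A_1$ and $\phi\ge0.4$ on $\mathcal A_2$. In view of \eqref{eq:sig} and $(1+s)^2\ge s$, it remains to show that $|T|/(1+s)\to\infty$ in conditional probability.

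If $s\to\infty$, use $T\ge\sqrt Km(s-1)$. If $s\to0$ and we condition on $\mathcal A_1$, use $T\le\sqrt K(sf(1)-m)$. In the remaining cases $s$ is bounded, and it is bounded away from zero when we condition on $\mathcal A_1$. If $V\to\infty$, the conditional density of $\sqrt K\bar x$ then tends uniformly to zero, and $T$ increases in this variable with slope at least $1/2$. If $V$ is bounded, then $|q|\to\infty$ and $\ell=s+O(K^{-1/2})$, so $T-mq$ is bounded in conditional probability. In every case the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(b)]
By \eqref{eq:low}, it suffices to prove $u<u_2$. This is immediate if $R_0=0$, so let $R_0>0$. Choose $e_1>0$ such that
\begin{align}
-\frac\gamma2e+\frac{\gamma^2}4\Big(\frac e4+\E_0(u_2)\Big)&>0\qquad(0\le e\le e_1),\label{eq:c1}\\
\frac{(1-u_2)\kappa(u_2)}\pi-\frac\gamma4\Big(\frac{e_1}4+\E_0(u_2)\Big)&<0.\label{eq:c2}
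\end{align}
For $\gamma<8$, a value slightly below $e_*(u_2)$ works, because $F(u_2)<0$. For $\gamma\ge8$, any sufficiently large value works.

Consider the solution while $u\le u_2$. Bessel's inequality gives $|R_{12}|/\ell\le(K-1)^{-1/2}$, and $v/\ell\le\sqrt{u_2K/(K-1)}$. The mean value theorem thus gives $\Gamma=O(1/\ell)$, with a constant depending only on $u_2$. Apply Lemma~\ref{le:out} with $\Lambda$ large. Outside $\mathcal B_L$, Equation \eqref{eq:u} gives $u'<0$, and \eqref{eq:sym} gives $e'\ge-2\gamma e+\gamma^2\Lambda\ge1$ whenever $e\le e_1$.

Inside $\mathcal B_L$ we have $u'=O(1/K)$ and $\E\ge e/4+\E_0(u_2)-o(1)$. By \eqref{eq:fast} and \eqref{eq:c1}, $e'\ge c$ whenever $e\le e_1$. By \eqref{eq:slow} and \eqref{eq:c2}, $u'<0$ whenever $u=u_2$ and $e\ge e_1$.

Consequently, $e\geq e_1$ from some time on, and this time is bounded independently of $K$ and $Q_0$. Until then, $u$ increases by at most $O(1/K)$ and stays below $u_2$. Afterwards it cannot reach $u_2$, because $u'<0$ there.
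\end{proof}

\section{Discussion}
The local stability analysis of \cite{SB} extends to every matching width, but for wide networks it overestimates the usable learning rate. The picture of a repulsive plateau holds up to the fraction $2/(\pi-1)\approx0.934$ of $\eta_c$ and fails beyond it. The cause is that gradient noise is proportional to the error. It vanishes at the teacher, whereas on the plateau it must be balanced by the restoring force $h$ of \eqref{eq:h}, which also damps specialization. On-line ReLU learning thus has a metastable unspecialized state, in contrast to the equilibrium findings of \cite{OSB}.

For a general width ratio, the plateau changes stability at $\eta\sim16/(\pi K+(\pi-2)M)$. Overrealizability raises $\gamma_s$, but never above $16/\pi$. In strongly unrealizable settings, $\gamma_s$ is arbitrarily small.

Theorems~\ref{th:plateau} and~\ref{th:sharp} take $N\to\infty$ first and give no explicit minimal width. The convergence to the teacher in Theorem~\ref{th:sharp}(a) concerns symmetric initial conditions of unit length. It remains open whether it also holds from random weights at finite $N$, and what the smallest width is at which the two attractors coexist.

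\begin{footnotesize}
\begin{thebibliography}{99}
\bibitem{BS} M.~Biehl and H.~Schwarze. Learning by on-line gradient descent. \emph{J. Phys. A}, 28:643, 1995.
\bibitem{SS} D.~Saad and S.~A. Solla. On-line learning in soft committee machines. \emph{Phys. Rev. E}, 52:4225, 1995.
\bibitem{Goldt} S.~Goldt, M.~S. Advani, A.~M. Saxe, F.~Krzakala and L.~Zdeborov\'a. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. \emph{NeurIPS}, 2019.
\bibitem{SB} M.~Straat and M.~Biehl. On-line learning dynamics of ReLU neural networks using statistical physics techniques. \emph{ESANN}, 2019. arXiv:1903.07378.
\bibitem{BRW} M.~Biehl, P.~Riegler and C.~W\"ohler. Transient dynamics of on-line learning in two-layered neural networks. \emph{J. Phys. A}, 29:4769, 1996.
\bibitem{WS} A.~H.~L. West and D.~Saad. On-line learning with adaptive back-propagation in two-layer networks. \emph{Phys. Rev. E}, 56:3426, 1997.
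\bibitem{WSb} A.~H.~L. West and D.~Saad. Role of biases in on-line learning of two-layer networks. \emph{Phys. Rev. E}, 57:3265, 1998.
\bibitem{BGJ} G.~Ben~Arous, R.~Gheissari and A.~Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. \emph{NeurIPS}, 2022.
\bibitem{MIO} F.~Milanesio, A.~Ingrosso and M.~Osella. An analytical theory of auxiliary learning. arXiv:2609.29774, 2026.
\bibitem{HLS} J.~Huang, B.~Loureiro and S.~Sarao~Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412, 2026.
\bibitem{ZBG} S.~Zhou, J.~Barbier and S.~Goldt. Mesoscopic learning dynamics of extensive-width neural networks. arXiv:2610.23779, 2026.
\bibitem{OSB} E.~Oostwal, M.~Straat and M.~Biehl. Hidden unit specialization in layered neural networks: ReLU vs.\ sigmoidal activation. \emph{Physica A}, 564:125517, 2021.
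\bibitem{DB} A.~D\'efossez and F.~Bach. Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions. \emph{AISTATS}, 2015.
\bibitem{AF} Y.~Arjevani and M.~Field. Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry. \emph{NeurIPS}, 2020.
\end{thebibliography}
\end{footnotesize}
\end{document}
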